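# The Cost of Unknown Coordinates in the $L_q$ Recovery of Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f\in C([0,1]^N)$ be uniformly within $\epsilon$ of a function $g$ of $\ell$ unknown coordinates, where $\ell\ge2$ is known, $N\ge 2\ell$, and $g$ has Lipschitz smoothness of order $s>0$. DeVore, Petrova and Wojtaszczyk recover such an $f$ uniformly, at resolution $1/L$, from $C(L^\ell\log N+\log^2N)$ point values. We show that for errors in $L_q$, $1\le q<\infty$, a deterministic adaptive algorithm reaches the accuracy $|g|_sL^{-s}+21\epsilon$ with
$$C\,(L^\ell+L^\beta\log N),\qquad \frac1\beta=\frac1{\ell-1}+\frac1{sq},$$
point values, where $C$ is independent of $L$ and $N$. For large $L$, every deterministic algorithm needs $c(L^\ell+L^\beta\log N/\log L)$ values, so the exponent $\beta$ is best possible. Nonadaptive algorithms with an error bound of the same form need a strictly larger exponent.

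**Keywords** Sampling recovery · High dimension · Active variables · Adaptivity · Partial covering arrays

**Mathematics Subject Classification** 41A25 · 41A63 · 05B40

## 1 Introduction

A function of many variables can be recovered from a moderate number of its values only if it has some structure beyond smoothness. The simplest such structure is that few of the variables matter. If we are not told which ones, part of the sampling budget must go into finding them. This paper asks how large that part has to be.

Let $\ell\ge2$, $N\ge2\ell$, $\Omega:=[0,1]^N$ and $\Omega_0:=[0,1]^\ell$. For $J\subset\{1,\dots,N\}$, let $x_J$ be the projection of $x$ onto the coordinates in $J$. When $\#(J)=\ell$, put $I_J(g)(x):=g(x_J)$. We wish to recover from point values a function $f\in C(\Omega)$ satisfying
$$\|f-I_J(g)\|_{C(\Omega)}\le\epsilon, \tag{1.1}$$
where $g\in C(\Omega_0)$ has smoothness of order $s$. We know $\ell$, but not $J$, $g$ or $\epsilon$.

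If $J$ were known, about $L^\ell$ values would give an error of order $L^{-s}+\epsilon$. DeVore, Petrova and Wojtaszczyk [7, Theorem 4.5] proved that for unknown $J$, $C(\ell)(L^\ell\log N+\log^2N)$ adaptively chosen values give the uniform error
$$|g|_{\mathcal A^s}L^{-s}+(C_0+1)(28\ell+1)\epsilon .$$
Here $\mathcal A^s$ is the approximation class of a linear scheme with norm at most $C_0$. Wojtaszczyk [12] showed that nonadaptive algorithms can match the adaptive count of [7], and randomized methods were studied in [11]. The authors of [7] mention other norms but do not treat them.

We show that in $L_q$, $q<\infty$, the power of $L$ multiplying $\log N$ stays bounded as $\ell$ grows, and we determine it. For example, if $g\in\mathrm{Lip}\,1$, then an error of order $L^{-1}+\epsilon$ costs at most
$$C(\ell)\big(L^\ell+L^{(\ell-1)/\ell}\log N\big)\ \text{ in }L_1,\qquad C(\ell)\big(L^\ell+L^{2(\ell-1)/(\ell+1)}\log N\big)\ \text{ in }L_2 .$$
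In general, define $\beta<\beta'$ by
$$\frac1\beta=\frac1{\ell-1}+\frac1{sq},\qquad \frac1{\beta'}=\frac1{\ell}+\frac1{sq}. \tag{1.2}$$
Our algorithm uses $C(L^\ell+L^\beta\log N)$ values (Theorem 3.2 and Corollary 3.3). For large $L$, no deterministic algorithm can use fewer than $c(L^\ell+L^\beta\log N/\log L)$ (Theorem 4.1). Thus not knowing $J$ costs only a constant factor as long as $\log N\le L^{\ell-\beta}$. For larger $N$, a gap of at most a factor $C\log L$ remains between the two bounds. For nonadaptive algorithms whose error grows at most linearly in $\epsilon$, the lower bound holds with $\beta'$ in place of $\beta$ (Theorem 4.2).

The same algorithm also attains the uniform rate of [7], and its coefficient of $\epsilon$ is $21$ for every $\ell$. If each variable of $g$ is significant in $L_q$ at the target accuracy, the smaller budget already gives uniform recovery.

Section 2 collects the facts about local approximation that we need. In Sect. 3 we postulate a set of base points and analyze the algorithm. Section 4 contains the lower bounds. The base points are constructed in Sect. 5.

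Several of our ideas have earlier sources. Querying a set with rich projections and then searching between two points with different values is the method of Damaschke [5] for Boolean functions; see also [3]. Krieg and Sonnleitner [9] showed that the $L_q$ quality of a sampling set is governed by the average size of its holes. Lemma 2.1 is a dyadic form of their argument.

A subset of $\{1,\dots,v\}^N$ whose projection onto any $\ell$ coordinates is surjective is called a *covering array*. For prime powers $v$ and large $N$, there are covering arrays with $C(\ell)v^\ell\log N/\log v$ points [4, 6]. For $\ell=2$ the minimal size is asymptotic to $\frac v2\log_2N$ as $N\to\infty$ [8]. Sarkar, Colbourn, De Bonis and Vaccaro [10] showed that, for large $N$, $C(\ell)kv^{\ell-1}\log N$ points suffice if each projection may miss $v/k$ tuples. That bound leads only to the exponent $\beta'$. Our main combinatorial step, Proposition 5.3, replaces the factor $k$ by $k^{o(1)}$.

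We count queries only. The base points come from an existence proof, and we do not track running time or the dependence of $C$ on $\ell$. Since our arguments are local, we work with generalized Lipschitz classes, the principal examples of the classes $\mathcal A^s$ in [7].

## 2 Basic Facts about Local Approximation

Fix an integer $r\ge0$ and let $0<s\le r+1$. Unless stated otherwise, constants $C,c>0$ depend only on $\ell,r,s,q$. We write $\log$ for $\log_2$ and put $\kappa:=\log N$.

Let $\Pi_r$ be the space of polynomials of degree at most $r$ in each variable. All cubes are closed and axis-parallel, and $h(Q)$ denotes the side length of $Q$. For $g\in C([0,1]^d)$ define the seminorm
$$|g|_s:=\sup_{Q\subset[0,1]^d}h(Q)^{-s}\min_{P\in\Pi_r}\|g-P\|_{C(Q)} .$$
For $r=0$ this is half the $\mathrm{Lip}\,s$ seminorm in the maximum metric. For $s<r+1$ it is finite on the Besov space $B^s_\infty(C)$, by Whitney's theorem.

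Adding or deleting dummy variables does not increase $|g|_s$. Neither does setting some variables equal to zero. To see this, replace the corresponding sides of $Q$ by $[0,h(Q)]$ and restrict a best polynomial on the new cube.

Fix an integer $b\ge0$ with $2^b\ge4\ell r^2$. Let $Y\subset[0,1]^d$ be finite, with $d\le\ell$. A dyadic cube of side $2^{-j}$ has *level* $j$. We call it *filled* by $Y$ if each of its dyadic subcubes of level $j+b$ contains a point of $Y$. If $Q$ is filled, then
$$\|P\|_{C(Q)}\le2\max_{Y\cap Q}|P|,\qquad P\in\Pi_r. \tag{2.1}$$
Indeed, by Markov's inequality, $P$ varies by at most $2\ell r^22^{-b}\|P\|_{C(Q)}\le\frac12\|P\|_{C(Q)}$ on each of these subcubes.

For $Y\subset\Omega_0$, let $\mu_j(Y)$ be the fraction of the dyadic cubes of level $j$ that contain no point of $Y$.

**Lemma 2.1** *Let $Y\subset\Omega_0$ be finite with $\mu_b(Y)=0$. There is a measurable function $w:\Omega_0\to[0,1]$ such that every $u\in C(\Omega_0)$ with $|u|_s<\infty$ and $|u|\le\delta$ on $Y$ satisfies*
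$$|u(y)|\le2\delta+3|u|_s\,w(y)^s,\qquad y\in\Omega_0 .$$
*Moreover, $w\le2^{b-j}$ whenever $\mu_j(Y)=0$, and for every $\gamma>0$,*
$$\int_{\Omega_0}w^\gamma\le2^{b\ell+(b+1)\gamma}\sum_{j\ge0}2^{-j\gamma}\mu_j(Y). \tag{2.2}$$

*Proof* The cube $\Omega_0$ is filled. Let $w(y)$ be the infimum of $h(Q)$ over the filled cubes $Q$ containing $y$. For such a cube, choose $P\in\Pi_r$ with $\|u-P\|_{C(Q)}\le|u|_sh(Q)^s$. By (2.1), $\|P\|_{C(Q)}\le2\delta+2|u|_sh(Q)^s$, which gives the bound on $u$.

If $\mu_j(Y)=0$ and $j\ge b$, every cube of level $j-b$ is filled, so $w\le2^{b-j}$. For $j<b$ this bound is trivial. Finally, if $w(y)=2^{-j}$, then $y$ lies in an unfilled cube of level $j+1$. These cubes have total measure at most $2^{b\ell}\mu_{j+1+b}(Y)$. Summing over $j$ gives (2.2). □

## 3 An Adaptive Algorithm

### 3.1 Base Points

We use the following consequence of perfect hashing [7, Sects. 4 and 5].

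**Covering Property** For every finite set $\Sigma$ and every $t\le N$, there is a subset of $\Sigma^N$ with at most $C(t)\#(\Sigma)^t\log N$ elements whose projection onto any $t$ coordinates is $\Sigma^t$.

Fix such a set $\mathcal U\subset\{0,1\}^N$ for $t=2\ell$. For an integer $n\ge\kappa$, put
$$\sigma(n):=\min\Big\{(\kappa/n)^{1/\ell},\ \ 2^{C(\log(n/\kappa))^{2/3}}\big(n^{-1/\ell}+(\kappa/n)^{1/(\ell-1)}\big)\Big\},$$
with a sufficiently large $C=C(\ell,r)$. The algorithm starts from a set $\mathcal P\subset\Omega$ with the following properties.

**Base Point Properties** We have $\#(\mathcal P)\le Cn$, and the projection $Y$ of $\mathcal P$ onto any $\ell$ coordinates satisfies:

(i) $\mu_b(Y)=0$.

(ii) For every $\gamma>0$,
$$\sum_{j\ge0}2^{-j\gamma}\mu_j(Y)\le C(\gamma)\big(n^{-\gamma/\ell}+(\kappa/n)^{\gamma/(\ell-1)+1}\big).$$

(iii) $\mu_j(Y)=0$ for some $j$ with $2^{-j}\le C\sigma(n)$.

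The constants depend only on $\ell$, $r$ and, where indicated, $\gamma$. Theorem 5.5 shows that such a set exists whenever $n\ge C_*\kappa$, where $C_*=C_*(\ell,r)$.

### 3.2 The Search for the Coordinates

For $S\subset\{1,\dots,N\}$, let $x^S\in\Omega$ be obtained from $x$ by setting the coordinates outside $S$ equal to zero. We measure how much $S$ fails to explain by
$$\Delta(S):=\max_{x\in\mathcal P}|f(x)-f(x^S)| .$$

To *examine* $S$, we first query $f$ at $x$ and $x^S$ for all $x\in\mathcal P$, and fix a point $x$ attaining the maximum. For $z\in\mathcal U$, let $x[z]$ be the point whose $i$th coordinate is $x_i$ if $i\in S$ or $z_i=1$, and is $0$ otherwise. We query $f$ at all these points. We then choose a set $T(S)$ of $\ell$ coordinates minimizing
$$\omega(T):=\max\{|f(x[z])-f(x[z'])|:\ z,z'\in\mathcal U,\ z_T=z'_T\}.$$

The search begins by examining $\emptyset$. Whenever a set $S$ with $\#(S)<\ell$ has been examined, we also examine $S\cup\{i\}$ for every $i\in T(S)\setminus S$. At most $1+\ell+\dots+\ell^\ell$ sets are examined, each with at most $\ell$ elements.

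**Lemma 3.1** *If (1.1) holds, then some examined set $S$ satisfies $\Delta(S)\le6\epsilon$.*

*Proof* Let $S$ be maximal among the examined subsets of $J$. Then $T:=T(S)$ is disjoint from $J\setminus S$. By (1.1) and the choice of $T$, we have $\omega(T)\le\omega(J)\le2\epsilon$.

There are $z,z'\in\mathcal U$ which both vanish on $T$, such that $z=1$ and $z'=0$ on $J\setminus S$. Then $x[z]$ agrees with $x$ on $J$, and $x[z']$ agrees with $x^S$ on $J$. Hence
$$\Delta(S)\le|f(x)-f(x[z])|+\omega(T)+|f(x[z'])-f(x^S)|\le6\epsilon.\qquad\square$$

### 3.3 The Algorithm and Its Performance

**Recovery Algorithm**

(i) Carry out the search, and select an examined set $S$ with the smallest $\Delta(S)$.

(ii) Let $j$ be the largest integer with $2^{j\ell}\le n$, and put $h:=2^{-j}$. Query $f$ at the centers of all dyadic cubes of level $j+b$ in $[0,1]^S$, with the coordinates outside $S$ equal to zero.

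(iii) On each dyadic cube $Q\subset[0,1]^S$ of level $j$, let $P_Q\in\Pi_r$ be a best fit, in the maximum norm, to the values from step (ii) in $Q$. Put $\hat f(x):=P_Q(x_S)$ for $x_S\in Q$, using any fixed rule on common boundaries. If $S=\emptyset$, put $\hat f:=f(0)$.

The algorithm does not use $s$, $q$ or $\epsilon$. The following is our main result.

**Theorem 3.2** *Let $\ell\ge2$, $N\ge2\ell$ and $n\ge C_*\log N$. The Recovery Algorithm uses at most $C(\ell,r)\,n$ point values. If $f$ satisfies (1.1) with $|g|_s<\infty$, $0<s\le r+1$, then for every $1\le q<\infty$,*
$$\|f-\hat f\|_{L_q(\Omega)}\le C|g|_s\Big(n^{-s/\ell}+\Big(\frac{\log N}{n}\Big)^{\frac s{\ell-1}+\frac1q}\Big)+21\epsilon. \tag{3.1}$$
*In addition, $\sup_\Omega|f-\hat f|\le C|g|_s\,\sigma(n)^s+21\epsilon$.*

*Proof* Each examination uses at most $2\#(\mathcal P)+\#(\mathcal U)\le Cn$ values, and step (ii) uses at most $2^{b\ell}n$. This gives the count.

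Put $F:=I_J(g)$, and let $Y$ be the projection of $\mathcal P$ onto $J$. Define $u\in C(\Omega_0)$ by $u(x_J)=F(x)-F(x^S)$. Then $|u|_s\le2|g|_s$, and $|u|\le8\epsilon$ on $Y$ by Lemma 3.1. Lemma 2.1 gives
$$|F(x)-F(x^S)|\le16\epsilon+6|g|_s\,w(x_J)^s. \tag{3.2}$$

As a function of $x_S$, $F(x^S)$ has seminorm at most $|g|_s$. On a cube $Q$ from step (iii), it is therefore within $\delta:=|g|_sh^s$ of some $P\in\Pi_r$. Both $P$ and $P_Q$ fit the data in $Q$ to within $\delta+\epsilon$. By (2.1), $\|P-P_Q\|_{C(Q)}\le4(\delta+\epsilon)$. Thus
$$|F(x^S)-\hat f(x)|\le5|g|_sh^s+4\epsilon, \tag{3.3}$$
and this also holds when $S=\emptyset$. Adding (1.1), (3.2) and (3.3), we obtain
$$|f(x)-\hat f(x)|\le|g|_s\big(6w(x_J)^s+5h^s\big)+21\epsilon,\qquad x\in\Omega. \tag{3.4}$$

We have $h\le2n^{-1/\ell}$. By (2.2) and Base Point Property (ii) with $\gamma=sq$,
$$\|w^s\|_{L_q(\Omega_0)}\le C\big(n^{-s/\ell}+(\kappa/n)^{s/(\ell-1)+1/q}\big). \tag{3.5}$$
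This proves (3.1). Property (iii) and Lemma 2.1 give $w\le C\sigma(n)$, which proves the uniform bound. □

Since $\sigma(n)\le(\kappa/n)^{1/\ell}$, the choice $n\approx L^\ell\log N$ recovers the uniform rate of [7]. For finite $q$ a smaller budget suffices.

**Corollary 3.3** *Let $\ell,N,s,f$ be as in Theorem 3.2, let $1\le q<\infty$ and $L\ge1$, and define $\beta$ by (1.2). With at most $C(L^\ell+L^\beta\log N)$ point values, the algorithm achieves*
$$\|f-\hat f\|_{L_q(\Omega)}\le|g|_sL^{-s}+21\epsilon .$$
*Suppose also that, for each of the $\ell$ variables, the $L_q$ distance from $g$ to the functions independent of that variable exceeds $|g|_sL^{-s}+16\epsilon$. Then the algorithm selects $S=J$, and $\sup_\Omega|f-\hat f|\le|g|_sL^{-s}+5\epsilon$.*

*Proof* The exponent of $\kappa/n$ in (3.5) is $s/\beta$. Take $n=\lceil C(L^\ell+L^\beta\kappa)\rceil$, with $C\ge C_*$ so large that $6\|w^s\|_{L_q}+5h^s\le L^{-s}$. The first claim follows from (3.4).

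The function $F(x^S)$ is independent of the variables in $J\setminus S$. By (3.2), it is within $|g|_sL^{-s}+16\epsilon$ of $F$ in $L_q$. The extra hypothesis therefore forces $J\subset S$, so $S=J$. Now apply (1.1) and (3.3). □

## 4 Lower Bounds

In this section $1\le q\le\infty$, $\ell\ge2$, $N\ge2\ell$, and $L\ge L_0$ for a sufficiently large $L_0=L_0(\ell,r,s,q)$. We combine bump functions with counting arguments of the kind used for covering arrays and Boolean functions [3, 10].

Fix a nonzero $\psi\in C^\infty(\mathbb R)$, $0\le\psi\le1$, supported in $(0,1)$. For a box $Q$, let $\psi_Q$ be the tensor product of copies of $\psi$ rescaled to the sides of $Q$. Suppose $g$ is a sum of such functions with disjoint supports, over boxes whose sides are all at least $1/v$. By Taylor's formula, its error of approximation from $\Pi_r$ on a cube of side $h$ is at most $C\min\{1,(vh)^{r+1}\}$. Hence
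$$|g|_s\le C_2v^s. \tag{4.1}$$
For an integer $v\ge3$, a *grid cube* or *grid interval* means a cell of the uniform partition with spacing $1/v$.

### 4.1 Adaptive Algorithms

**Theorem 4.1** *Suppose a deterministic, possibly adaptive, algorithm uses at most $m$ point values and achieves $\|f-\hat f\|_{L_q(\Omega)}\le L^{-s}$ for every $f=I_J(g)$ with $|g|_s\le1$. If $L\ge L_0$, then*
$$m\ge c\Big(L^\ell+L^\beta\,\frac{\log N}{\log L}\Big).$$

*Proof* Let $X$ be the set of points queried when $f=0$. Suppose $G=I_J(g)$ vanishes on $X$ and $g$ satisfies (4.1). The two functions $\pm G/(C_2v^s)$ produce the same output, so
$$\|G\|_{L_q}\le C_2v^sL^{-s}. \tag{4.2}$$

If $m\le v^\ell/2$, at least half of the grid cubes in the first $\ell$ coordinates have no projected point of $X$ in their interior. The sum $G$ of their bumps has $\|G\|_{L_q}\ge c$. This contradicts (4.2) for $v=\lfloor c'L\rfloor$ with $c'$ small. Thus $m\ge cL^\ell$.

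For the second term, take $v=\lfloor c'L^{\beta/(\ell-1)}\rfloor$. Choose a grid cube $Q$ in the first $\ell-2$ coordinates such that the set $X'\subset X$ of points projecting into its interior has $M\le mv^{2-\ell}$ elements. When $\ell=2$, take $X'=X$ and $\psi_Q=1$. For each $i>\ell-2$, choose an open grid interval $H_i$ such that
$$A_i:=\{x\in X':x_i\in H_i\}$$
has at most $M/v$ elements. The number of subsets of $X'$ of size at most $M/v$ is at most $v^{M/v}(1+1/v)^M\le(ev)^{M/v}$.

Suppose $A_i=A_j$ for some $i\ne j$. One of the intervals $(0,1/3)$ and $(2/3,1)$ is disjoint from $H_j$; call it $H$. Then
$$G(x):=\psi_Q(x_1,\dots,x_{\ell-2})\,\psi_{H_i}(x_i)\,\psi_H(x_j)$$
vanishes on $X$, and $\|G\|_{L_q}\ge cv^{-(\ell-1)/q}$. Since $s+(\ell-1)/q=s(\ell-1)/\beta$, this contradicts (4.2) if $c'$ is small.

The sets $A_i$ are therefore distinct, and $(ev)^{mv^{1-\ell}}\ge N-\ell+2\ge\sqrt N$. Taking logarithms gives $m\ge cL^\beta\log N/\log L$. □

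### 4.2 Nonadaptive Algorithms

**Theorem 4.2** *Let $K\ge1$. Suppose a deterministic algorithm samples on a fixed set $X$ of $m$ points and achieves $\|f-\hat f\|_{L_q(\Omega)}\le L^{-s}+K\epsilon$ for every $\epsilon\ge0$ and every $f\in C(\Omega)$ satisfying (1.1) with $|g|_s\le1$. If $L\ge L_0$, then*
$$m\ge c\,L^{\beta'}\frac{\log N}{\log L},$$
*where $c$ also depends on $K$.*

*Proof* Take $v=\lfloor c'L^{\beta'/\ell}\rfloor$. Choose $Q$ and $X'$ as above, but now in the first $\ell-1$ coordinates, so that $M\le mv^{1-\ell}$. For $i\ge\ell$, choose $H_i$ and $A_i$ as before, and put
$$G_i(x):=\psi_Q(x_1,\dots,x_{\ell-1})\,\psi_{H_i}(x_i).$$
Restricting to $x_j\notin H_j$ shows that $\|G_i-G_j\|_{L_q}\ge c_1v^{-\ell/q}$ for $i\neq j$.

Let $\delta:=c_1v^{-\ell/q}/(2K+2)$. For each $i$, record the set $A_i$ and the integers $\lfloor G_i(x)/\delta\rfloor$, $x\in A_i$. There are at most $(ev(1+1/\delta))^{M/v}$ possible records.

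If $i\ne j$ have the same record, then $|G_i-G_j|\le\delta$ on $X$. The continuous function
$$\tilde G:=G_j+\max\{-\delta,\min\{\delta,G_i-G_j\}\}$$
then equals $G_i$ on $X$ and is uniformly within $\delta$ of $G_j$. The algorithm gives the same output for $G_i/(C_2v^s)$ and $\tilde G/(C_2v^s)$, so
$$c_1v^{-\ell/q}\le2C_2v^sL^{-s}+(K+1)\delta .$$
This is false if $c'$ is small. Hence the $N-\ell+1$ records are distinct. Since $\log(ev(1+1/\delta))\le C(K)\log L$, the theorem follows. □

## 5 Constructing the Base Points

At fine scales, random points are good enough. At coarse scales, the number of empty cubes must decrease faster than any fixed power of their side length grows. We achieve this by placing many copies of a small array on random subsets of the alphabet.

### 5.1 Families of Linear Maps

The small array is built by isolating an extreme position in a sum. This device goes back to the use of first and last differing positions by Gargano, Körner and Vaccaro [8]; see also Alon and Alweiss [1]. To obtain many extreme directions at once, we use the lattice spheres of Behrend [2].

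**Lemma 5.1** *Let $K\ge2$ and $1\le K'\le K$ be integers. There are sets $A,B$ in some $\mathbb Z^D$ with $\#(A)=K'$, $\#(B)=K$ and $\#(A+B)\le K2^{C\sqrt{\log K}}$, with $C$ absolute, that have the following property. For every nonempty $A'\subset A$ and every $e\in B$, there is an $i\in A'$ such that $i+e$ has exactly one representation in $A'+B$.*

*Proof* Put $D:=\lceil\sqrt{\log K}\rceil+2$ and $R:=\lceil(DK)^{1/(D-2)}\rceil$. The squared Euclidean norm takes at most $DR^2$ values on the box $\{0,\dots,R-1\}^D$. Some sphere about the origin therefore contains at least $R^{D-2}/D\ge K$ points of the box. Let $B$ consist of $K$ of them, and let $A$ consist of any $K'$ points of the box. Then
$$\#(A+B)\le(2R)^D\le4^D(DK)^{1+2/(D-2)}\le K2^{C\sqrt{\log K}}.$$

Given $A'$ and $e$, choose $i\in A'$ maximizing $\langle i,e\rangle$. If $i+e=i'+e'$ with $i'\in A'$ and $e'\in B$, then $\langle e',e\rangle\ge|e|^2$. Since $|e'|=|e|$, we get $e'=e$ and $i'=i$. □

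Call a nonempty family of linear maps $\mathbb F_2^k\to\mathbb F_2^d$ *$t$-covering* if every linear map from a $t$-dimensional subspace of $\mathbb F_2^k$ to $\mathbb F_2^d$ is the restriction of a member of the family. Let $M_t(k,d)$ be the least size of such a family. It is nondecreasing in $k$. Also,
$$M_t(k,d)\le k^t2^{td}, \tag{5.1}$$
because every $t$-dimensional subspace projects injectively onto some $t$ coordinates.

**Lemma 5.2** *For all $t,d\ge1$, we have $M_t(2^d,d)\le2^{td+C(t)d^{2/3}}$.*

*Proof* Put $\tau_t(d):=2^{-td}M_t(2^d,d)$. We first show that for integers $a\ge1$ and $d\ge(t+1)a$,
$$\tau_t(d)\le2^{C(t)\sqrt a}\,\tau_t(d-a)+2^a\sum_{p=1}^{t-1}\tau_p(d)\,\tau_{t-p}(d). \tag{5.2}$$

Identify $\mathbb F_2^d$ with $\mathbb F_{2^a}^{\,t+1}\times\mathbb F_2^{d-(t+1)a}$. The first factor has $K$ linear hyperplanes over $\mathbb F_{2^a}$, where $2^a\le K\le2^{ta+1}$. Their products with the second factor are subspaces of dimension $d-a$ over $\mathbb F_2$. Any $t$ vectors of $\mathbb F_2^d$ lie in one of them.

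Take $A,B$ from Lemma 5.1 with $K'=2^a$, and label these subspaces $W_e$, $e\in B$. Split the $2^d$ coordinates of the domain into $2^a$ groups of size $2^{d-a}$, indexed by $i\in A$. Let $\pi_i$ be the projection onto group $i$. We use two kinds of maps.

For the first kind, choose for each $e\in B$ a $t$-covering family $\phi_{e,\nu}:\mathbb F_2^{2^{d-a}}\to W_e$, $1\le\nu\le M_t(2^{d-a},d-a)$. For every $y\in A+B$ and every $\nu$, take the map
$$\sum_{i\in A,\ e\in B,\ i+e=y}\phi_{e,\nu}\circ\pi_i . \tag{5.3}$$

For the second kind, take all maps $\phi+\phi'\circ\pi_i$ with $i\in A$ and $1\le p<t$. Here $\phi$ runs through a smallest $(t-p)$-covering family on the whole domain, and $\phi'$ through a smallest $p$-covering family on one group. Both take values in $\mathbb F_2^d$.

The total number of maps, divided by $2^{td}$, is at most the right side of (5.2). To check that they are $t$-covering, let $\dim V=t$ and let $\lambda:V\to\mathbb F_2^d$ be linear.

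*Case 1: Every $\pi_i$ has rank $0$ or $t$ on $V$.* The set $A'$ of indices with rank $t$ is nonempty. Choose $e$ with $\lambda(V)\subset W_e$, and then $i\in A'$ as in Lemma 5.1. For $y=i+e$, the map (5.3) equals $\phi_{e,\nu}\circ\pi_i$ on $V$. Since $\pi_i$ is injective on $V$, this equals $\lambda$ for a suitable $\nu$.

*Case 2: Some $\pi_i$ has rank $p$ on $V$, with $1\le p<t$.* Choose $\phi$ agreeing with $\lambda$ on $V\cap\ker\pi_i$, which has dimension $t-p$. Then $\lambda-\phi$ factors on $V$ through the $p$-dimensional space $\pi_i(V)$. It therefore equals $\phi'\circ\pi_i$ on $V$ for a suitable $\phi'$.

This proves (5.2). We now use induction on $t$; for $t=1$ the sum in (5.2) is empty. Given $d$, fix $a:=\lceil d^{2/3}\rceil$. Apply (5.2) to $d,d-a,\dots$ until the argument falls below $(t+1)a$. This takes at most $d^{1/3}$ steps. By (5.1), the last value of $\tau_t$ is at most $2^{t(t+1)a}$. By induction, each additive term is at most $2^{C(t)d^{2/3}}$. The product of the multipliers is at most $2^{C(t)\sqrt a\,d^{1/3}}$, and $\sqrt a\,d^{1/3}\le2d^{2/3}$. The lemma follows. □

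With $t=\ell$, we obtain for each $k=2^d$ an $\ell$-covering family $\Phi_k$ of maps $\mathbb F_2^k\to\mathbb F_2^d$ such that
$$\#(\Phi_k)\le k^\ell\Lambda(k),\qquad\Lambda(k):=2^{C_1(\log k)^{2/3}},\quad C_1=C_1(\ell). \tag{5.4}$$

### 5.2 Arrays That Miss Few Tuples

**Proposition 5.3** *Let $k$ and $v$ be powers of two with $2\ell\le k\le v$, and let $\#(\Sigma)=v$. There is a set $X\subset\Sigma^N$ with*
$$\#(X)\le C(\ell)\,\Lambda(k)\,v^{\ell-1}(\log N+v\log v)$$
*whose projection onto any $\ell$ coordinates misses fewer than $v/k$ elements of $\Sigma^\ell$.*

*Proof* Put $z:=v/k$ and $W:=\mathbb F_2^{\log k}$. Throughout the proof, $Z$ denotes a subset of $\Sigma^\ell$ with $z$ elements. Say that a map $\alpha:W\to\Sigma$ *sees* $Z$ if $\alpha(W)^\ell$ meets $Z$. We claim that a uniformly random $\alpha$ sees a given $Z$ with probability at least
$$p:=(4\ell)^{-\ell}(k/v)^{\ell-1}.$$

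Choose disjoint sets $W_1,\dots,W_\ell\subset W$ of size $k':=\lfloor k/\ell\rfloor\ge k/(2\ell)$. Let $\zeta$ count the tuples in $W_1\times\dots\times W_\ell$ that $\alpha$ maps into $Z$. Then $\mathbb E\zeta=z(k'/v)^\ell$. Given the values of $\alpha$ on one tuple, a tuple differing from it in $i\ge1$ places is mapped into $Z$ with probability at most $zv^{-i}$. Since $zk'/v\le1$ and $k'\le v$,
$$\mathbb E\zeta^2\le\mathbb E\zeta\,\Big(1+\sum_{i=1}^\ell\binom\ell i z(k'/v)^i\Big)\le2^\ell\,\mathbb E\zeta .$$
Thus $\Pr(\zeta>0)\ge(\mathbb E\zeta)^2/\mathbb E\zeta^2\ge p$, as claimed.

Put $\lambda:=16\ell(\log N+v\log v)/k$ and $R:=\lceil\lambda/p\rceil$, and choose $\alpha_1,\dots,\alpha_R$ independently. By Chernoff's inequality, fewer than $\lambda/2$ of them see a given $Z$ with probability at most $e^{-\lambda/8}$. There are at most $v^{\ell z}\le2^{\lambda/16}$ sets $Z$. We can therefore fix the maps so that every $Z$ is seen by at least $\lambda/2$ of them.

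Next choose independent uniform vectors $\xi_{\nu,i}\in\mathbb F_2^k$ for $1\le\nu\le R$ and $1\le i\le N$. Let $X$ consist of the points
$$\big(\alpha_\nu(\phi(\xi_{\nu,1})),\dots,\alpha_\nu(\phi(\xi_{\nu,N}))\big),\qquad1\le\nu\le R,\quad\phi\in\Phi_k .$$
By (5.4), $\#(X)\le2\lambda p^{-1}k^\ell\Lambda(k)$, which is the stated bound.

Fix $Z$ and a set $J$ of $\ell$ coordinates. If the vectors $\xi_{\nu,i}$, $i\in J$, are linearly independent, then the projection of $X$ onto $J$ contains $\alpha_\nu(W)^\ell$. They are dependent with probability at most $2^{\ell-k}\le2^{-k/2}$. For the projection to avoid $Z$, dependence must occur for every $\nu$ such that $\alpha_\nu$ sees $Z$. This has probability at most
$$2^{-k\lambda/4}=(Nv^v)^{-4\ell}.$$
There are at most $(Nv^v)^\ell$ pairs $(J,Z)$. Hence, for some choice of the vectors, every projection meets every $Z$. □

### 5.3 Random Points

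The next lemma is the standard union bound, as in [10, Theorem 1].

**Lemma 5.4** *For every $n\ge2$ there are $n$ points in $\Omega$ whose projection $Y$ onto any $\ell$ coordinates satisfies*
$$\mu_j(Y)\le\exp(1-n2^{-j\ell-1})+\theta,\qquad j\ge0,$$
*where $\theta:=2(\ell\ln N+\ln n+1)/n$.*

*Proof* Take independent uniform points, and put $V:=2^{j\ell}$. The bound is trivial if $V\ge n/2$, which leaves at most $n$ levels. Fix one of them and a projection.

Let $z$ be the least integer such that $\mu:=z/V$ is at least the stated bound. We may assume $z\le V$. Since $\ln(e/\mu)\le n/(2V)$, the probability that at least $z$ cubes are empty is at most
$$\binom Vz(1-\mu)^n\le\exp\big(\mu V\ln(e/\mu)-\mu n\big)\le e^{-\mu n/2}\le\frac1{enN^\ell}.$$
A union bound over the levels and projections completes the proof. □

### 5.4 Combining the Scales

**Theorem 5.5** *Let $\ell\ge2$ and $N\ge2\ell$. There is a constant $C_*=C_*(\ell,r)$ such that, for every integer $n\ge C_*\log N$, some set $\mathcal P\subset\Omega$ has the Base Point Properties.*

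*Proof* Put $d_0:=\max\{b,\lceil\log(2\ell)\rceil\}$ and $\eta:=(2C_1)^{-3/2}$. Let $v_0=2^{j_0}$ be the largest power of two with
$$v_0^{\ell-1}(\kappa+v_0\log v_0)\le n. \tag{5.5}$$
We choose $C_*$ so large that $j_0\ge d_0$. By the maximality of $v_0$,
$$n\le Cv_0^{\ell-1}\kappa\qquad\text{or}\qquad n\le Cv_0^\ell\log v_0. \tag{5.6}$$

Let $\Sigma_j$ be the set of midpoints of the dyadic intervals of level $j$. The set $\mathcal P$ is the union of three parts.

(a) For each $j$ with $d_0\le j\le j_0$, write $i:=j_0-j$ and take the set of Proposition 5.3 with
$$\Sigma=\Sigma_j,\qquad v=2^j,\qquad\log k=\min\{j,\ d_0+\lfloor\eta i^{3/2}\rfloor\}.$$

(b) Take the $n$ points of Lemma 5.4.

(c) Take the set given by the Covering Property for $t=\ell$ and $\Sigma=\Sigma_j$, where $j$ is the largest integer with $2^{j\ell}\le n/\kappa$.

In (a), the choice of $\eta$ gives $\Lambda(k)\le C2^{i/2}$. By (5.5) and $\ell\ge2$, the set at level $j$ has at most $C2^{i/2-i(\ell-1)}n\le C2^{-i/2}n$ points. Summing over $i$ and adding (b) and (c) gives $\#(\mathcal P)\le Cn$.

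Let $Y$ be the projection of $\mathcal P$ onto any $\ell$ coordinates, and write $\mu_j=\mu_j(Y)$. Whenever $k=v$ in (a), no tuple is missed and $\mu_j=0$. This applies to $j=d_0$, so $\mu_j=0$ for all $j\le d_0$. Property (i) follows.

For (ii), part (a) gives $\mu_j\le2^{-j(\ell-1)-\eta i^{3/2}}$ for $j\le j_0$. Hence
$$\sum_{j\le j_0}2^{-j\gamma}\mu_j\le v_0^{-(\gamma+\ell-1)}\sum_{i\ge0}2^{i(\gamma+\ell-1)-\eta i^{3/2}}\le C(\gamma)\,v_0^{-(\gamma+\ell-1)} .$$
By (5.5), $\kappa/n\le v_0^{1-\ell}$ and $n\ge v_0^\ell$. The latter gives $(\log n)/n\le Cn^{1/\ell-1}\le Cv_0^{1-\ell}$. Thus $\theta\le Cv_0^{1-\ell}$ in Lemma 5.4, and
$$\sum_{j>j_0}2^{-j\gamma}\mu_j\le\sum_{j\ge0}2^{-j\gamma}\exp(1-n2^{-j\ell-1})+C(\gamma)\,v_0^{-(\gamma+\ell-1)} .$$
Splitting the sum on the right at $2^{j\ell}=n$ bounds it by $C(\gamma)n^{-\gamma/\ell}$.

It remains to estimate $v_0^{-(\gamma+\ell-1)}$. In the first case of (5.6), it is at most $C(\gamma)(\kappa/n)^{\gamma/(\ell-1)+1}$. In the second case,
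$$n^{\gamma/\ell}\le C(\gamma)\,v_0^\gamma(\log v_0)^{\gamma/\ell}\le C(\gamma)\,v_0^{\gamma+\ell-1},$$
so it is at most $C(\gamma)n^{-\gamma/\ell}$. This proves (ii).

For (iii), part (c) gives a level with $\mu_j=0$ and $2^{-j}\le2(\kappa/n)^{1/\ell}$. Also, $k=v$ in (a) when
$$j=\max\{d_0,\ j_0-\lceil(j_0/\eta)^{2/3}\rceil\}.$$
For this $j$ we have $\mu_j=0$, and (5.6) gives
$$2^{-j}\le C\,2^{Cj_0^{2/3}}\big(n^{-1/\ell}+(\kappa/n)^{1/(\ell-1)}\big).$$
Since $j_0\le\log(n/\kappa)$, the finer of these two levels satisfies (iii). □

We leave open whether the factor $\log L$ between Corollary 3.3 and Theorem 4.1 can be removed, and whether base points of the same size can be constructed explicitly.
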